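# Exponential Indifference Price Curves and the Number of Traded Assets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $p_\alpha(B)$ be the exponential utility indifference price of a bounded claim $B$ at risk aversion $\alpha$. The market consists of $d$ risky assets, given by a locally bounded semimartingale with an equivalent local martingale measure of finite entropy. We determine all functions that occur as $f(\alpha)=\alpha p_\alpha(B)$ on a compact interval containing $0$. Apart from linear functions, these are for $d\ge2$ exactly the $C^2$ functions with $f(0)=0$ and $f''>0$. For $d=1$, they are exactly those for which $f''$ is also absolutely continuous. If $d=1$ and $0\le B\le1$, the variation of $f''$ over any unit interval is bounded by a universal constant. Finitely many prices of such a claim can therefore reveal that at least two risky assets are available for hedging.

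**Key words:** exponential utility, indifference price, relative entropy, quadratic hedging, inverse problem, exponential families

**MSC 2020 Classification Numbers:** 91G20, 91B16, 60G44

## 0. Introduction

Delbaen/Grandits/Rheinländer/Samperi/Schweizer/Stricker (2002), cited below as Delbaen et al. (2002), use their duality theorem to write the indifference price of a claim $B$ as

$$p_\alpha(B)=\sup_Q\Big(E_Q[B]-\frac1\alpha H(Q|P)\Big)-\sup_Q\Big(-\frac1\alpha H(Q|P)\Big),\tag{0.1}$$

where $Q$ runs through the local martingale measures with finite entropy. They show that $p_\alpha(B)$ tends to the superreplication price as $\alpha\to\infty$. Much subsequent work concerns the other end, $\alpha\to0$. We ask what can happen in between: *which functions of $\alpha$ can (0.1) produce?*

It is convenient to work with $f(\alpha)=\alpha p_\alpha(B)$ for bounded $B$. Without trading, $f$ is a cumulant generating function. It is then analytic and satisfies infinitely many moment inequalities. We find out exactly how much of this structure survives hedging in a locally bounded semimartingale market. On a compact interval containing $0$, a nonlinear function $f$ with $f(0)=0$ occurs

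- with two or more risky assets if and only if $f''$ exists and is positive and continuous;
- with one risky asset if and only if $f''$ exists and is positive and absolutely continuous.

For $d\ge2$, we also solve the problem under a prescribed bound on $B$.

The dependence on $d$ has a simple heuristic explanation. A large and unlikely jump in prices acts like a linear constraint on the portfolio. In the plane, such constraints can form a polygon. As $\alpha$ increases, the optimal hedge alternately rests at a vertex and slides along an edge, and each switch changes $f''$ abruptly. An interval has only two vertices, so one expects fewer oscillations with one asset. The main work is to prove this in continuous time, for an arbitrary filtration, and for a hedge that need not be monotone in $\alpha$.

Section 1 states the results and compares them with earlier work. Section 2 identifies $f''$ as a quadratic hedging error and proves its continuity. Section 3 treats one asset by means of a universal inequality for one-parameter exponential families. Section 4 constructs a market for each admissible curve, and section 5 gives two applications.

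## 1. The main results

A *market with $d$ assets* consists of a probability space $(\Omega,\mathcal F,P)$, a filtration $(\mathcal F_t)_{0\le t\le T}$ and an $\mathbb R^d$-valued semimartingale $X$. We assume the usual conditions, $T<\infty$ and $\mathcal F=\mathcal F_T$. Only increments of $X$ matter, so we take $X_0=0$.

Let $\mathbb P_a$ and $\mathbb P_e$ be the sets of absolutely continuous and of equivalent local martingale measures for $X$, and let $\mathbb P_f:=\{Q\in\mathbb P_a\mid H(Q|P)<\infty\}$. Every market is subject to the **standing assumption**

$$X\text{ is locally bounded and }\mathbb P_f\cap\mathbb P_e\ne\emptyset.\tag{1.1}$$

Write $G(\vartheta)=\int\vartheta\,dX$, and let $\mathcal G$ be the space of all $G_T(\vartheta)$ for which the process $G(\vartheta)$ is uniformly bounded. A probability measure $Q\ll P$ lies in $\mathbb P_a$ if and only if it annihilates $\mathcal G$. For $D\in L^\infty$, set

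$$\Lambda(D):=\log\inf_{g\in\mathcal G}E\big[e^{D-g}\big].$$

We use Theorems 2 and 3 of Delbaen et al. (2002), whose reverse Hölder assumption was removed by Kabanov/Stricker (2002). They give

$$\Lambda(D)=\max_{Q\in\mathbb P_f}\big(E_Q[D]-H(Q|P)\big).$$

The maximizer $Q^D$ is unique and equivalent to $P$. Its density is $\exp(D-\Lambda(D)+G_T(\vartheta^D))$, where $G(\vartheta^D)$ is a martingale under every $Q\in\mathbb P_f$. Hence

$$H(Q|Q^D)=H(Q|P)-E_Q[D]+\Lambda(D)\qquad\text{for }Q\in\mathbb P_f,\tag{1.2}$$

and for bounded $D_0,D$,

$$\Lambda(D_0+D)-\Lambda(D_0)=\max_{Q\in\mathbb P_f}\big(E_Q[D]-H(Q|Q^{D_0})\big).\tag{1.3}$$

**Definition.** The *price curve* of $B\in L^\infty$ is $f(\alpha):=\Lambda(\alpha B)-\Lambda(0)$, $\alpha\in\mathbb R$.

Thus $f(\alpha)=\alpha p_\alpha(B)$ for $\alpha>0$. One can also read $f(\alpha)$ as the selling price of $\alpha$ units of $B$ at risk aversion $1$. The claim $c+\lambda B$ has the curve $c\alpha+f(\lambda\alpha)$, so the condition $0\le B\le1$ is only a normalization. We write $Q_\alpha:=Q^{\alpha B}$ and

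$$V(Q):=\inf_{c\in\mathbb R,\ g\in\mathcal G}E_Q\big[(B-c-g)^2\big]\qquad\text{for }Q\in\mathbb P_e.$$

The letter $C$ denotes universal constants, whose values may differ from line to line.

**Theorem 1.** *Assume (1.1) and $0\le B\le1$. Then $f\in C^2(\mathbb R)$, with $f'(\alpha)=E_{Q_\alpha}[B]$ and $f''(\alpha)=V(Q_\alpha)$. Moreover, one of the following holds on all of $\mathbb R$:*

*(a) $f(\alpha)=m\alpha$ for some $m\in[0,1]$;*

*(b) $f(\alpha)=\log(1-m+me^\alpha)$ for some $m\in(0,1)$;*

*(c) $0<f''<f'(1-f')$.*

**Theorem 2.** *Assume (1.1), $0\le B\le1$ and $d=1$. Then $f''$ is locally absolutely continuous, and*

$$\int_a^{a+1}|f'''(\alpha)|\,d\alpha\le C\qquad\text{for all }a\in\mathbb R.\tag{1.4}$$

**Theorem 3.** *Let $J$ be a nondegenerate compact interval containing $0$, and let $f:J\to\mathbb R$ satisfy $f(0)=0$. Say that $f$ occurs if it is the restriction to $J$ of a price curve in some market with $d$ assets satisfying (1.1).*

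*(i) For $d\ge2$, $f$ occurs with a claim $0\le B\le1$ if and only if $f\in C^2(J)$ and one of (a), (b), (c) holds on $J$.*

*(ii) For $d\ge2$, $f$ occurs with a bounded claim if and only if $f$ is linear, or $f\in C^2(J)$ and $f''>0$.*

*(iii) For $d=1$, $f$ occurs with a bounded claim if and only if $f$ is linear, or $f\in C^2(J)$ and $f''$ is strictly positive and absolutely continuous.*

*In each case, one can use a two-period market on a countable space in which $X$ is a bounded $P$-martingale and $B$ takes finitely many values. In (i)(c), one can take $B\in\{0,1\}$.*

**Remark.** The closest earlier results are of the following kinds.

The limits of $p_\alpha(B)$ at $0$ and $\infty$ are studied in Rouge/El Karoui (2000), Delbaen et al. (2002) and Becherer (2003). Mania/Schweizer (2005) give dynamic versions, with rates at $0$ for continuous filtrations. İlhan/Jonsson/Sircar (2005) compute the first derivative of $f$.

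For utilities on the positive half-line, Kramkov/Sîrbu (2006a,b) relate second derivatives to quadratic hedging. For exponential utility, Anthropelos/Žitković (2010) obtain a second-order expansion in left-continuous filtrations. Kallsen/Rheinländer (2011) allow jumps under additional assumptions, and Ménassé/Tankov (2015) bound the remainder in exponential Lévy models. The formulas for $f'$ and $f''$ in Theorem 1 thus go back to these papers. We derive them under (1.1) alone, following the idea of Kramkov/Sîrbu (2006a) of matching bounded primal and dual perturbations.

Mostovyi/Sîrbu/Zariphopoulou (2021) study higher regularity of indirect utility as a function of initial wealth. They give sufficient conditions for analyticity, and counterexamples.

Theorem 3 is an inverse theorem in the spirit of the Sonnenschein–Mantel–Debreu theory; see Debreu (1974). We know of no earlier characterization of price curves, and of no earlier result that separates one asset from two in this respect.

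## 2. Reduction to quadratic hedging

In this section and the next, $0\le B\le1$. We denote the Hellinger distance by $\delta(Q,Q'):=\big(\int(\sqrt{dQ}-\sqrt{dQ'})^2\big)^{1/2}$.

**Lemma 4.** *Both $H(Q_\alpha|Q_\beta)$ and $\delta(Q_\alpha,Q_\beta)$ are at most $|\alpha-\beta|$.*

**Proof.** By (1.2),

$$H(Q_\alpha|Q_\beta)+H(Q_\beta|Q_\alpha)=(\alpha-\beta)\big(E_{Q_\alpha}[B]-E_{Q_\beta}[B]\big).$$

This gives the first bound. For the second, the left side is at least $2\delta^2$ and the right side is at most $2|\alpha-\beta|\delta$. **q.e.d.**

For $Q\in\mathbb P_e$, let $\mathcal N(Q)$ be the orthogonal complement of $\mathbb R+\mathcal G$ in $L^2(Q)$, and let $R^Q$ be the orthogonal projection onto it. Truncation and stopping show that the $L^2(Q)$-closure of $\mathcal G$ consists of all $G_T(\vartheta)$ for which $G(\vartheta)$ is a square-integrable $Q$-martingale.

**Lemma 5.** *We have $f'(\alpha)=E_{Q_\alpha}[B]$, and for every $D\in L^\infty$,*

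$$\frac d{d\alpha}E_{Q_\alpha}[D]=E_{Q_\alpha}\big[D\,R^{Q_\alpha}(B)\big].\tag{2.1}$$

*In particular, $f''(\alpha)=V(Q_\alpha)$.*

**Proof.** 1) We first show that $\mathcal N(Q)\cap L^\infty$ is dense in $\mathcal N(Q)$. Suppose $Y\in\mathcal N(Q)$ is orthogonal to it. By the Hahn–Banach theorem, $Y$ is in the $L^1(Q)$-closure of $\mathbb R+\mathcal G$. Since $E_Q[Y]=0$, it is in the $L^1(Q)$-closure of $\mathcal G$.

By a theorem of Yor (1978), the terminal values of those stochastic integrals of a given local martingale which are uniformly integrable martingales form a closed subspace of $L^1$. See Delbaen/Schachermayer (1999) for the vector case. So $Y=G_T(\vartheta)$ for a $Q$-martingale $G(\vartheta)$, which is square-integrable because $Y$ is. Hence $Y$ is in the $L^2(Q)$-closure of $\mathcal G$, and $Y=0$.

2) For bounded $D_0$ and $Q=Q^{D_0}$, we claim that as $h\to0$,

$$\Lambda(D_0+hD)-\Lambda(D_0)=hE_Q[D]+\frac{h^2}2E_Q\big[R^Q(D)^2\big]+o(h^2).\tag{2.2}$$

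Recall the entropy inequality $E_{Q'}[Y]\le H(Q'|Q)+\log E_Q[e^Y]$. Together with (1.3), it bounds the left side of (2.2) by $\log E_Q[e^{h(D-g)}]$ for each $g\in\mathcal G$. Expanding in $h$ and then minimizing over $g$ gives the upper bound.

For $Y\in\mathcal N(Q)\cap L^\infty$ and small $h$, the measure $(1+hY)Q$ lies in $\mathbb P_f$. By (1.3), the left side of (2.2) is at least

$$hE_Q[D]+h^2\Big(E_Q[YD]-\frac12E_Q[Y^2]\Big)+o(h^2).$$

By 1), we can let $Y$ approach $R^Q(D)$. This gives the lower bound.

3) The formula for $f'$ follows from (2.2). For fixed $\alpha$, consider the convex functions

$$\lambda_h(u,v):=h^{-2}\Big(\Lambda\big(\alpha B+h(uB+vD)\big)-\Lambda(\alpha B)-hE_{Q_\alpha}[uB+vD]\Big).$$

By (2.2), they are differentiable and converge pointwise to $\frac12E_{Q_\alpha}[R^{Q_\alpha}(uB+vD)^2]$. Their gradients therefore converge as well; see Theorem 25.7 of Rockafellar (1970). Since $\partial_v\lambda_h(1,0)=h^{-1}(E_{Q_{\alpha+h}}[D]-E_{Q_\alpha}[D])$, we obtain (2.1). **q.e.d.**

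To compare the errors $V(Q)$ for different $Q$, we place them in one Hilbert space. All brackets start at $0$. Set $A:=\sum_i[X^i]$. We may assume that

$$A_T\le1.\tag{2.3}$$

Indeed, choose stopping times $\tau_n$ increasing stationarily from $\tau_0=0$ to $T$, and constants $a_n\ge1$ with $A_{\tau_n}\le a_n$. Replace $X$ by $\int\varphi\,dX$, where $\varphi=2^{-n}a_n^{-1/2}$ on $]\!]\tau_{n-1},\tau_n]\!]$. This leaves $\mathcal G$ and $\mathbb P_a$ unchanged.

Define a finite measure $\mu$ on the optional $\sigma$-field by

$$\mu(Y):=E_{Q_0}\Big[\int_0^TY\,dA\Big].$$

We write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$ and $\mu[\,\cdot\,|\mathcal P]$ for conditional expectation given the predictable $\sigma$-field.

Let $\sigma$ be the symmetric nonnegative square root of the matrix $(d[X^i,X^j]/dA)_{ij}$. For a real semimartingale $S$, set

$$\nabla S:=\sigma^+\frac{d[X,S]}{dA},$$

where $\sigma^+$ is the pseudoinverse. The bracket of $(X,S)$ has nonnegative definite increments, so

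$$d[X,S]=\sigma\nabla S\,dA\qquad\text{and}\qquad|\nabla S|^2dA\le d[S].\tag{2.4}$$

The map $\nabla$ is linear, and integration by parts gives $\nabla(SS')=S\nabla S'+S'_-\nabla S$.

For $Q\in\mathbb P_e$, let $Z^Q$ be its density process with respect to $Q_0$, and set

$$M^Q_t:=E_Q[B|\mathcal F_t],\qquad w^Q:=\sqrt{Z^Q}\,\nabla M^Q.$$

For optional $Y\ge0$, we have $E_Q[\int Y\,dA]=\mu(Z^QY)$. Hence $\|w^Q\|_\mu\le1$ by (2.4). Conditional Jensen's inequality and (2.3) yield

$$\big\|\sqrt{Z^Q}-\sqrt{Z^{Q'}}\big\|_\mu\le\delta(Q,Q').\tag{2.5}$$

Since $0\le M^Q\le1$, we also have

$$E_Q\big[[M^Q]_T-[M^Q]_{\tau-}\,\big|\,\mathcal F_\tau\big]\le2\qquad\text{for all stopping times }\tau\le T.\tag{2.6}$$

**Lemma 6.** *For $Q,Q'\in\mathbb P_e$, we have $\|w^Q-w^{Q'}\|_\mu\le12\,\delta(Q,Q')$.*

**Proof.** Let $\bar Q:=\frac12(Q+Q')$ and $\delta:=\delta(Q,Q')$, and write $Z^Q=(1+K)Z^{\bar Q}$. Then $K$ is a $\bar Q$-martingale with $|K|\le1$ and

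$$E_{\bar Q}[K_T^2]=E_{Q_0}\bigg[\frac{(Z^Q_T-Z^{Q'}_T)^2}{2(Z^Q_T+Z^{Q'}_T)}\bigg]\le\delta^2.$$

Bayes' rule gives $(1+K)M^Q=M^{\bar Q}+L$ with $L_t:=E_{\bar Q}[K_TB|\mathcal F_t]$. Apply $\nabla$ and multiply by $\sqrt{Z^{\bar Q}}$ to get

$$\sqrt{1+K}\,w^Q-w^{\bar Q}=\sqrt{Z^{\bar Q}}\,\big(\nabla L-M^Q_-\nabla K\big).$$

By (2.4), the right side has norm at most $2\delta$.

Next, $|\sqrt{1+K}-1|\le|K|$. With $K^*_t:=\sup_{s\le t}|K_s|$, integration by parts, (2.6), the bound $Q\le2\bar Q$ and Doob's inequality give

$$\|Kw^Q\|_\mu^2\le E_Q\Big[\int_0^T(K^*)^2\,d[M^Q]\Big]\le2E_Q\big[(K_T^*)^2\big]\le16\delta^2.$$

Thus $\|w^Q-w^{\bar Q}\|_\mu\le6\delta$. The same bound holds for $Q'$. **q.e.d.**

**Lemma 7.** *For $Q\in\mathbb P_e$, define*

$$\Gamma:=\mu\big[Z^Q\sigma^2\,\big|\,\mathcal P\big],\qquad\gamma:=\mu\big[\sqrt{Z^Q}\,\sigma w^Q\,\big|\,\mathcal P\big],\qquad\xi:=\Gamma^+\gamma.$$

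*Then*

$$R^Q(B)=B-E_Q[B]-G_T(\xi),\qquad V(Q)=\operatorname{Var}_Q[B]-\mu\big(\gamma^{\rm tr}\Gamma^+\gamma\big).\tag{2.7}$$

*Moreover, $V$ is continuous on $\mathbb P_e$ for the distance $\delta$.*

**Proof.** The conditional Cauchy–Schwarz inequality shows that $\gamma$ lies in the range of $\Gamma$ and that

$$\gamma^{\rm tr}\Gamma^+\gamma\le\mu\big[|w^Q|^2\,\big|\,\mathcal P\big].\tag{2.8}$$

For square-integrable integrands $\vartheta$, we have $E_Q[G_T(\vartheta)^2]=\mu(\vartheta^{\rm tr}\Gamma\vartheta)$ and $E_Q[BG_T(\vartheta)]=\mu(\vartheta^{\rm tr}\gamma)$. By (2.8), $\xi$ is such an integrand. Completing the square gives (2.7).

Now let $\delta(Q^n,Q)\to0$. By (2.5) and Lemma 6, the processes $\Gamma^n$, $\gamma^n$ and the right sides of (2.8) converge in $L^1(\mu)$.

The matrices $\Gamma^n$ and $\Gamma$ have the same kernel $\mu$-a.e. Indeed, for bounded predictable $\vartheta$, each of the statements "$\Gamma^n\vartheta=0$ a.e." and "$\Gamma\vartheta=0$ a.e." is equivalent to "$\sigma\vartheta=0$ a.e.". Pseudoinversion is continuous on symmetric matrices with a fixed kernel. So the left sides of (2.8) converge in measure. They are uniformly integrable by (2.8), and hence $V(Q^n)\to V(Q)$. **q.e.d.**

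**Proof of Theorem 1.** Lemmas 4, 5 and 7 give $f\in C^2$ and the formulas for its derivatives. In particular,

$$0\le f''(\alpha)\le\operatorname{Var}_{Q_\alpha}[B]\le f'(\alpha)\big(1-f'(\alpha)\big).$$

Suppose that $f''(\alpha)=0$ for some $\alpha$. By (2.7), $B-f'(\alpha)$ is the terminal value of the $Q_\alpha$-martingale $G(\xi)$, which is therefore bounded. So $B\in\mathbb R+\mathcal G$, and (a) holds.

Suppose next that $f''(\alpha)=f'(\alpha)(1-f'(\alpha))>0$ for some $\alpha$. Then $B\in\{0,1\}$, and $B$ is $Q_\alpha$-orthogonal to $\mathcal G$. For every $h$, the probability measure proportional to $e^{hB}Q_\alpha$ thus lies in $\mathbb P_f$. It gives equality in the entropy inequality, so (1.3) yields $f(\alpha+h)-f(\alpha)=\log E_{Q_\alpha}[e^{hB}]$. This implies (b).

The only remaining case is (c). **q.e.d.**

## 3. Proof of Theorem 2

We condition on the predictable $\sigma$-field in (2.7). This reduces Theorem 2 to the following statement, in which time no longer appears. A dot denotes the derivative in $\alpha$, and $H^1$ is the Sobolev space $W^{1,2}[0,1]$.

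**Proposition 8.** *Under a probability measure $\pi$, let $x$ be a bounded random variable, and let $z\ge0$ and $w$ be square-integrable random elements of $H^1$. Set*

$$\Gamma:=\pi(z^2),\qquad\gamma:=\pi(zw),\qquad O:=\{\alpha\in[0,1]\mid\Gamma(\alpha)>0\}.$$

*Let $\xi:=\gamma/\Gamma$ and $s:=\gamma/\sqrt\Gamma$ on $O$, and $s:=0$ off $O$. Assume that*

$$\text{every zero of }z\text{ is a zero of }w,\quad\pi\text{-a.s.},\tag{3.1}$$

*and that for some nonrandom, locally integrable function $k$ on $O$,*

$$\big|2z\dot z-(\xi x+k)z^2\big|\le z^2\qquad\pi\otimes d\alpha\text{-a.e. on }O.\tag{3.2}$$

*Then $s^2$ is absolutely continuous on $[0,1]$, with variation at most $C\,\pi\big(w(0)^2+\int_0^1\dot w^2\,d\alpha\big)$.*

**Proof of Theorem 2.** Replacing $P$ by the probability measure proportional to $e^{aB}P$ turns $f$ into $f(a+\cdot)-f(a)$. So we may take $a=0$. Note that $\sigma=1$, and set

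$$x:=-\Delta X,\qquad z(\alpha):=\sqrt{Z^{Q_\alpha}},\qquad w(\alpha):=w^{Q_\alpha},\qquad M^\alpha:=M^{Q_\alpha}.$$

Then $|x|\le1$ by (2.3). By Lemma 4, (2.5) and Lemma 6, the maps $z,w:[0,1]\to L^2(\mu)$ are Lipschitz with constants $1$ and $12$. They are thus Bochner integrals of their derivatives and have versions with paths in $H^1$. These satisfy

$$\mu\Big(w(0)^2+\int_0^1\dot w^2\,d\alpha\Big)\le C.\tag{3.3}$$

Let $\pi=\pi_{\omega,t}$ be a regular conditional distribution of $(x,z,w)$ given $\mathcal P$ under $\mu$. Define $\Gamma,\gamma,\xi,s$ from $\pi$ as in Proposition 8. For each $\alpha$, the first three are versions of the processes in Lemma 7 for $Q_\alpha$. We verify (3.1) and (3.2) for $\mu$-a.e. $(\omega,t)$.

1) By the energy inequalities, (2.6) implies $E_{Q_\alpha}\big[[M^\alpha]_T^n\big]\le2^nn!$; see VI.105–107 in Dellacherie/Meyer (1982). Hence $E_{Q_\alpha}[\exp(\frac14[M^\alpha]_T)]\le2$. The entropy inequality and Lemma 4 then give

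$$\mu\Big(\frac{w(\alpha)^2}{z(\alpha)^2}\Big)\le E_{Q_0}\big[[M^\alpha]_T\big]\le4\big(H(Q_0|Q_\alpha)+\log2\big)\le C.$$

So $\int_0^1w^2/z^2\,d\alpha<\infty$ $\mu$-a.e. If $z(\beta)=0$, then $z(\alpha)^2\le|\alpha-\beta|\int_0^1\dot z^2$, and this integrability forces $w(\beta)=0$. This proves (3.1).

2) By (2.1), $\alpha\mapsto Z_T^{Q_\alpha}$ has the weak derivative $R^{Q_\alpha}(B)Z_T^{Q_\alpha}$ in $L^1(Q_0)$. The map sending a random variable to its $Q_0$-martingale is a contraction from $L^1(Q_0)$ to $L^1(\mu)$. Using Bayes' rule and (2.7), we obtain for a.e. $\alpha$

$$2z\dot z=z^2\big(M^\alpha-f'(\alpha)-G(\xi)\big)=z^2(M^\alpha+\xi x+\ell)\qquad\mu\text{-a.e.},\tag{3.4}$$

where $\ell:=-f'(\alpha)-G_-(\xi)$ is predictable. Define

$$k:=\frac{\pi(2z\dot z)-\xi\,\pi(xz^2)}{\Gamma},$$

which is locally integrable on $O$. Conditioning (3.4) on $\mathcal P$ shows that

$$k-\ell=\frac{\mu[M^\alpha z^2|\mathcal P]}{\Gamma}\in[0,1].$$

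Since also $M^\alpha\in[0,1]$, (3.2) follows from (3.4) and Fubini's theorem.

3) By (2.7), $f''(\alpha)=\operatorname{Var}_{Q_\alpha}[B]-\mu(s(\alpha)^2)$. The first term is Lipschitz with a universal constant by Lemma 4. By Proposition 8, (3.3) and Fubini's theorem, the second is absolutely continuous with variation at most $C$. **q.e.d.**

The proof of Proposition 8 rests on the next inequality. Its constant depends neither on the law of $x$ nor on a bound for $x$.

**Lemma 9.** *Let $\pi$ be a probability measure, $p_0$ a probability density for $\pi$, and $x$ a bounded random variable. For $\theta\in\mathbb R$, set*

$$p_\theta:=\frac{p_0e^{\theta x}}{\pi(p_0e^{\theta x})},\qquad\bar x_\theta:=\pi(xp_\theta),\qquad\tau_\theta:=\pi\big(|x-\bar x_\theta|\,p_\theta\big).$$

*For $W\ge0$ in $L^2(\pi)$, let*

$$\phi(\theta):=\pi\big(W\sqrt{p_\theta}\big),\qquad\psi(\theta):=\pi\big(W\,|x-\bar x_\theta|\sqrt{p_\theta}\big)+\tau_\theta\,\phi(\theta).$$

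*Then $\int_{\mathbb R}\phi\psi\,d\theta\le C\,\pi(W^2)$.*

**Proof.** Passing to $p_0\pi$ and $W/\sqrt{p_0}$, we may assume $p_0=1$. We may also assume that $x$ is not constant, since otherwise $\psi=0$.

Let $\kappa(\theta):=\log\pi(e^{\theta x})$, with convex conjugate $\kappa^*$. The map $\theta\mapsto\bar x_\theta=\kappa'(\theta)$ is an increasing bijection onto $(\operatorname{ess\,inf}x,\operatorname{ess\,sup}x)$. The function $\kappa^*$ is finite on this interval and at any endpoint which is an atom of $x$. So $\kappa^*(x)<\infty$ a.s. For $\kappa^*(u)<\infty$, set

$$D(u,\theta):=\kappa^*(u)+\kappa(\theta)-\theta u\ge0.$$

This is convex and continuous in $u$, and it vanishes at $u=\bar x_\theta$. The identity

$$D(u,\theta)=D(u,\eta)+D(\bar x_\eta,\theta)+(\eta-\theta)(u-\bar x_\eta)$$

shows that

$$D(u,\theta)\ge D(u,\eta)+D(\bar x_\eta,\theta)\qquad\text{if }\bar x_\eta\text{ lies between }u\text{ and }\bar x_\theta.\tag{3.5}$$

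We work with the measure $\nu:=e^{\kappa^*(x)}\pi$, known in coding theory from Shtarkov (1987). With $q_\theta:=e^{-D(x,\theta)/2}\le1$, we have $q_\theta^2\,\nu=p_\theta\,\pi$. Therefore

$$\nu\big(D(x,\eta)\le1\big)\le e\qquad\text{for all }\eta.\tag{3.6}$$

1) We claim that

$$\nu(q_\theta)\le C\qquad\text{for all }\theta.\tag{3.7}$$

For an integer $j\ge1$, consider the points $u$ on one side of $\bar x_\theta$ with $j<D(u,\theta)\le j+1$. If there are any, choose $\bar x_\eta$ on that side with $D(\bar x_\eta,\theta)=j$. By (3.5), all these points satisfy $D(u,\eta)\le1$, so they carry $\nu$-mass at most $e$. Hence $\nu(q_\theta)\le e+2e\sum_{j\ge1}e^{-j/2}$.

2) Let $\rho(\theta):=\nu(|x-\bar x_\theta|q_\theta)$, so that $\rho(\theta)\ge\tau_\theta>0$. We claim that

$$\int_{\mathbb R}e^{-D(u,\theta)/2}\rho(\theta)\,d\theta\le C\qquad\text{whenever }\kappa^*(u)<\infty.\tag{3.8}$$

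Since $\partial_\theta q_\theta=\frac12(x-\bar x_\theta)q_\theta$ changes sign at most once, every interval $I$ satisfies

$$\int_I|x-\bar x_\theta|\,q_\theta\,d\theta\le4\sup_{\theta\in I}q_\theta.\tag{3.9}$$

The real line is covered by the intervals

$$I_j^\pm:=\{\theta\mid\pm(\bar x_\theta-u)\ge0,\ j\le D(u,\theta)<j+1\},\qquad j\ge0.$$

Take $\eta,\eta'$ in one of them, with $\bar x_\eta$ between $u$ and $\bar x_{\eta'}$. Then $D(\bar x_\eta,\eta')\le1$ by (3.5). If $x$ lies between $\bar x_\eta$ and $\bar x_{\eta'}$, this gives $\sqrt e\,q_{\eta'}\ge1$. Otherwise $q_\theta$ is monotone for $\theta$ between $\eta$ and $\eta'$. In both cases, $q_\theta\le q_\eta+\sqrt e\,q_{\eta'}$ for these $\theta$. Now (3.9) and (3.7) yield $\int_{I_j^\pm}\rho\,d\theta\le C$, and summing over $j$ gives (3.8).

3) Let $U:=We^{-\kappa^*(x)/2}$, so that $\nu(U^2)=\pi(W^2)$. Then $\phi(\theta)=\nu(Uq_\theta)$ and $\psi\le\psi_1+\rho\phi$, where $\psi_1(\theta):=\nu(U|x-\bar x_\theta|q_\theta)$. The Cauchy–Schwarz inequality and (3.7) give

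$$\phi(\theta)^2\le C\,\nu(U^2q_\theta),\qquad\psi_1(\theta)^2\le\rho(\theta)\,\nu\big(U^2|x-\bar x_\theta|q_\theta\big).$$

By (3.8) and (3.9) respectively, both $\int\phi^2\rho\,d\theta$ and $\int\psi_1^2/\rho\,d\theta$ are at most $C\nu(U^2)$. Another application of Cauchy–Schwarz finishes the proof. **q.e.d.**

**Proof of Proposition 8.** Write $\|\cdot\|$ for the norm of $L^2(\pi)$. Note that $|s(\alpha)|\le\|w(\alpha)\|$.

1) Fix $[a,b]\subseteq O$ and set

$$W:=|w(a)|+\int_a^b|\dot w|\,d\alpha,\qquad N:=\|w(a)\|+\int_a^b\|\dot w\|\,d\alpha\ \ge\|W\|.$$

Since $\xi$ is continuous on $O$, the function $\theta(\alpha):=\int_a^\alpha\xi$ is $C^1$. By (3.2), there is a random function $y$ with $y(a)=0$ and $|\dot y|\le1$ such that

$$z(\alpha)^2=z(a)^2\exp\Big(\theta(\alpha)x+\int_a^\alpha k+y(\alpha)\Big).$$

Use the notation of Lemma 9 with $p_0:=z(a)^2/\Gamma(a)$. For $\alpha\in[a,b]$ and $u\in\mathbb R$, define

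$$p(\alpha,u):=\frac{p_ue^{y(\alpha)}}{\pi(p_ue^{y(\alpha)})},\qquad S(\alpha,u):=\pi\big(w(\alpha)\sqrt{p(\alpha,u)}\big).$$

Then $s(\alpha)=S(\alpha,\theta(\alpha))$. On $\{p_0>0\}$, we have

$$p\le e^2p_u,\qquad|\partial_\alpha\log p|\le2,\qquad|\partial_u\log p|=|x-\pi(xp)|\le|x-\bar x_u|+e^2\tau_u.$$

So $S$ is absolutely continuous in each variable, and

$$|S|\le C\phi(u),\qquad|\partial_\alpha S|\le C\,\pi\big((|\dot w|+W)\sqrt{p_u}\big),\qquad|\partial_uS|\le C\psi(u).\tag{3.10}$$

This has two consequences. First, $S(\cdot,u)$ has variation at most $C\phi(u)$ on $[a,b]$. Second, $s$ is absolutely continuous on $[a,b]$, with

$$|\dot s|\le C\big(\|\dot w\|+N+\psi(\theta)|\dot\theta|\big).$$

2) We have no useful bound on $\dot\theta$. However, $\dot\theta=s/\sqrt\Gamma$ has the same sign as $s$, so $|s||\dot\theta|=s\dot\theta$. Since $|s|\le N$, it follows that

$$\int_a^b|s\dot s|\,d\alpha\le CN^2+C\int_a^bS\big(\alpha,\theta(\alpha)\big)\,\psi\big(\theta(\alpha)\big)\,\dot\theta(\alpha)\,d\alpha.$$

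Take partitions $a=\alpha_0<\dots<\alpha_n=b$ with mesh tending to $0$, and write $\theta_j:=\theta(\alpha_j)$. By continuity of $S$ and $\psi$, the last integral is the limit of

$$\sum_{j=1}^n\int_{\theta_{j-1}}^{\theta_j}S(\alpha_{j-1},u)\psi(u)\,du.$$

Summation by parts turns this sum into

$$\int_0^{\theta_n}S(b,u)\psi(u)\,du-\sum_{j=1}^n\int_0^{\theta_j}\big(S(\alpha_j,u)-S(\alpha_{j-1},u)\big)\psi(u)\,du.$$

By (3.10) and the variation bound, its absolute value is at most $C\int_{\mathbb R}\phi\psi\,du$. Lemma 9 therefore gives

$$\int_a^b|s\dot s|\,d\alpha\le CN^2.\tag{3.11}$$

3) If $O=[0,1]$, (3.11) proves the assertion. Otherwise, (3.1) shows that $\|w(\alpha)\|=0$ for every $\alpha\notin O$. In particular, $s$ is continuous on $[0,1]$. Each component $I$ of $O$ has an endpoint outside $O$, so $N\le2\int_I\|\dot w\|\,d\alpha$ for all $[a,b]\subseteq I$. Summing (3.11) over the components gives

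$$\int_O|s\dot s|\,d\alpha\le C\sum_I\Big(\int_I\|\dot w\|\,d\alpha\Big)^2\le C\int_0^1\|\dot w\|^2\,d\alpha.$$

Since $s^2$ is continuous and vanishes off $O$, it is a primitive of $2s\dot s\,1_O$. **q.e.d.**

## 4. Proof of Theorem 3

We construct $F=e^f$ as a sum of value functions of finite one-period markets.

**Definition.** Let $I\subseteq\mathbb R$. A function is *elementary of type $(d,I)$* if it has the form

$$F(\alpha)=\min_{\theta\in\mathbb R^d}\Phi(\alpha,\theta),\qquad\Phi(\alpha,\theta)=\sum_{i=1}^ru_i\exp\big(b_i\alpha-\theta^{\rm tr}x_i\big),\tag{4.1}$$

where $u_i>0$, $b_i\in I$, and some combination of the $x_i\in\mathbb R^d$ with strictly positive weights is zero.

Within the span of the $x_i$, the minimizer exists, is unique and is nondegenerate. So $F$ is smooth by the implicit function theorem. It is also positive and convex.

Let $\mathcal C(d,I)$ be the set of finite sums of such functions, and $\mathcal L(d,I)$ its closure under locally uniform convergence on $\mathbb R$. Both are convex cones, invariant under translations of $\alpha$. By convexity, $\mathcal L(d,I)$ is closed under finite-valued pointwise limits.

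**Lemma 10.** *Let $I$ be bounded, and let $F_1,F_2,\dots$ be elementary of type $(d,I)$ with $\sum_nF_n(0)=1$. Then $\log\sum_nF_n$ is the price curve of an $I$-valued claim in a countable two-period market with $d$ assets, in which $X$ is a bounded $P$-martingale.*

**Proof.** Write $u_{n,i},b_{n,i},x_{n,i}$ for the data of $F_n$. After shifting and rescaling $\theta$, we may assume that $|x_{n,i}|\le1$ and that $\theta=0$ is a minimizer for $\alpha=0$. Then $\sum_iu_{n,i}=F_n(0)$ and $\sum_iu_{n,i}x_{n,i}=0$.

Give the state $(n,i)$ probability $u_{n,i}$. Reveal $n$ at time $1$ and $i$ at time $T=2$. Let $X_t=0$ for $t<2$, $X_2=x_{n,i}$ and $B=b_{n,i}$. Then $P\in\mathbb P_e$, so (1.1) holds.

A strategy chooses one $\theta$ for each $n$. Hence $E[e^{\alpha B-g}]\ge\sum_nF_n(\alpha)$ for all $g\in\mathcal G$. Choosing the minimizer for $n\le N$ and $0$ for $n>N$ gives a bounded gain. Since $B$ is bounded, these gains approach the lower bound as $N\to\infty$. **q.e.d.**

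In the next lemma, $\mathcal E$ is one of the Banach spaces $C^2(J)$ and $W^{3,1}(J)$. The latter consists of the functions with absolutely continuous second derivative. We denote by $\overline{\mathcal C}(d,I)$ the closure in $\mathcal E$ of the restrictions to $J$ of the functions in $\mathcal C(d,I)$. Part (b) is the convex series argument familiar from the open mapping theorem; see Jameson (1972).

**Lemma 11.** *(a) If $F\in\mathcal L(d,I)$ is locally of class $C^2$, respectively $W^{3,1}$, then $F|_J\in\overline{\mathcal C}(d,I)$.*

*(b) Every interior point of $\overline{\mathcal C}(d,I)$ is, on $J$, a countable sum of elementary functions of type $(d,I)$.*

**Proof.** (a) Let $F_n\in\mathcal C(d,I)$ tend to $F$ locally uniformly, and let $\chi_\varepsilon\ge0$ be a smooth mollifier with compact support. The Riemann sums for $F_n*\chi_\varepsilon$ lie in $\mathcal C(d,I)$ and converge in $C^3(J)$. Next, $F_n*\chi_\varepsilon\to F*\chi_\varepsilon$ in $C^3(J)$ as $n\to\infty$. Finally, $F*\chi_\varepsilon\to F$ in $\mathcal E$ as $\varepsilon\to0$.

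(b) If $F$ is an interior point, so is $F/2$. Choose $F_1\in\mathcal C(d,I)$ so close to $F/2$ that $F-F_1$ is an interior point and $\|F-F_1\|_{\mathcal E}\le\frac23\|F\|_{\mathcal E}$. Repeat with $F-F_1$ in place of $F$, and continue. **q.e.d.**

**Lemma 12.** *(a) If $f\in C^2(\mathbb R)$ and $0<f''<f'(1-f')$, then $e^f\in\mathcal L(2,\{0,1\})$.*

*(b) The functions $\cosh(\alpha^+)$ and $\cosh(\alpha^-)$ lie in $\mathcal L(1,\{-1,0,1\})$.*

*(c) If $f:\mathbb R\to\mathbb R$ is convex, then $e^f\in\mathcal L(1,\mathbb R)$.*

**Proof.** We first show how to impose constraints on $\theta$. Let $\Phi$ be a sum of exponentials as in (4.1), and let $0\in I$. Let $K\ne\emptyset$ be a polyhedron given by finitely many inequalities $\ell_j(\theta):=a_j-\theta^{\rm tr}y_j\le0$. Suppose that the $x_i$ and $y_j$ together generate $\mathbb R^d$ as a convex cone, which is automatic if $K$ is compact. Then

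$$\min_{\theta\in K}\Phi(\cdot,\theta)\in\mathcal L(d,I).\tag{4.2}$$

Indeed, the functions $\min_\theta\big(\Phi(\alpha,\theta)+\frac1N\sum_je^{N\ell_j(\theta)}\big)$ are elementary. For fixed $\alpha$, their upper limit as $N\to\infty$ is at most $\min_K\Phi(\alpha,\cdot)$. Along their minimizers $\theta_N$, the values of $\Phi$ are thus bounded and $\limsup_N\ell_j(\theta_N)\le0$. So $(\theta_N)$ is bounded and its cluster points lie in $K$. This gives the matching lower limit.

(a) Let $F=e^f$ and $\Phi(\alpha,\theta)=e^{-\theta_1}+e^{\alpha-\theta_2}$. Substituting $\alpha=v+\theta_2-\theta_1$ shows that

$$K^*:=\{\theta\mid\Phi(\cdot,\theta)\ge F\}=\big\{\theta\ \big|\ f(v+\theta_2-\theta_1)+\theta_1\le\log(1+e^v)\text{ for all }v\big\}.$$

This set is convex because $f$ is convex.

Since $F''<F'$, the function $t\mapsto F(\log t)$ is concave. Its tangent at $e^\beta$ gives

$$F(\alpha)\le F(\beta)\big(1-f'(\beta)+f'(\beta)e^{\alpha-\beta}\big).$$

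As $0<f'<1$, the right side equals $\Phi(\alpha,\theta^\beta)$ for some $\theta^\beta\in K^*$. Enumerate the rationals as $\beta_1,\beta_2,\dots$, and let $K_n\subseteq K^*$ be the convex hull of $\theta^{\beta_1},\dots,\theta^{\beta_n}$. Then

$$F\le\min_{\theta\in K_n}\Phi(\cdot,\theta)\le\min_{j\le n}\Phi(\cdot,\theta^{\beta_j})\longrightarrow F,$$

and (4.2) applies.

(b) Apply (4.2) to $\Phi(\alpha,\theta)=\cosh(\alpha-\theta)$, with $K=(-\infty,0]$ and with $K=[0,\infty)$.

(c) For affine functions $t_1,\dots,t_n$ of $\alpha$, we have

$$\min_{\theta\in\mathbb R}\Big(e^\theta+\frac1N\sum_je^{N(t_j-\theta)}\Big)=\Big(1+\frac1N\Big)\Big(\sum_je^{Nt_j}\Big)^{1/(N+1)}\longrightarrow e^{\max_jt_j}.$$

Every convex $f$ is a pointwise limit of such maxima. **q.e.d.**

**Proof of Theorem 3.** Necessity follows from Theorems 1 and 2, after normalizing $B$. Linear functions are the curves of constant claims. Case (b) is obtained with $X=0$ and a Bernoulli claim. It remains to construct the other curves.

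(i) Let $\mathcal E=C^2(J)$. The set $\mathcal S$ of positive $F\in\mathcal E$ for which $f=\log F$ satisfies (c) on $J$ is open. Condition (c) says that $0<f'<1$ and that $\log(f'/(1-f'))$ has its derivative in $(0,1)$. Continuing this function affinely on both sides of $J$ extends $f$ to $\mathbb R$ and preserves (c).

Lemmas 12(a) and 11(a) now give $\mathcal S\subseteq\overline{\mathcal C}(2,\{0,1\})$. Since $\mathcal S$ is open, Lemmas 11(b) and 10 provide the market for $d=2$. For $d>2$, add constant assets.

(ii) Choose $\lambda>0$ with $f''+(f')^2<\lambda^2$ on $J$. Then $f_0(\beta):=\beta/2+f(\beta/(2\lambda))$ satisfies (c) on $2\lambda J$. Let $B_0$ be a claim with this curve, as given by (i). Then $2\lambda B_0-\lambda$ has the curve $f$ on $J$.

(iii) Let $\mathcal E=W^{3,1}(J)$ and $I=\{-1,0,1\}$. We first show that $\overline{\mathcal C}(1,I)$ has an interior point. For $h\in\mathcal E$ with $\|h\|_{\mathcal E}\le1$, set $\zeta:=h'''-h'\in L^1(J)$ and

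$$\tilde h(\alpha):=\int_J\Big(\zeta^+(a)\cosh\big((\alpha-a)^+\big)+\zeta^-(a)\cosh\big((\alpha-a)^-\big)\Big)\,da.$$

By Lemma 12(b), $\tilde h\in\mathcal L(1,I)$. The operator $\partial^3-\partial$ maps $\cosh(\alpha^\pm)$ to $\pm$ the Dirac mass at $0$. So $\tilde h$ is locally in $W^{3,1}$, and $\tilde h'''-\tilde h'=\zeta$ on $J$. It follows that

$$h=\tilde h+c_0+c_1e^\alpha+c_2e^{-\alpha}\qquad\text{on }J.$$

Here $|c_i|\le\lambda$ for a constant $\lambda$ depending only on $J$, because $h-\tilde h$ is bounded on $J$ uniformly in $h$.

Set $F_0:=\lambda(1+e^\alpha+e^{-\alpha})$. On $J$, the function $F_0+h$ is the sum of $\tilde h$ and a nonnegative combination of the elementary functions $1,e^\alpha,e^{-\alpha}$. By Lemma 11(a), it lies in $\overline{\mathcal C}(1,I)$. So this cone contains the unit ball around $F_0$.

Now let $f$ be as in (iii) with $f''>0$, and let $F:=e^f$. For small $\varepsilon>0$, the function $F-\varepsilon F_0$ is positive on $J$, and its logarithm has a positive, absolutely continuous second derivative. Extend that derivative by constants outside $J$. Lemmas 12(c) and 11(a) then give some $F_1\in\mathcal C(1,\mathbb R)$ with

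$$\|F-\varepsilon F_0-F_1\|_{\mathcal E}<\varepsilon.$$

Thus $F-F_1$ is an interior point of $\overline{\mathcal C}(1,I)$. By Lemma 11(b), $F$ is on $J$ a countable sum of elementary functions with $d=1$. Only finitely many values $b_i$ appear, namely those of $F_1$ and those in $I$. Lemma 10 completes the proof. **q.e.d.**

## 5. Applications and examples

### 5.1. Small risk aversion

The measure $Q_0$ is the minimal entropy martingale measure. For bounded $B$, Theorem 1 gives under (1.1) alone the familiar expansion

$$p_\alpha(B)=E_{Q_0}[B]+\frac\alpha2V(Q_0)+o(\alpha).$$

Ménassé/Tankov (2015) obtain polynomial rates for the remainder in exponential Lévy models, under conditions on the claim. In general, there is no rate.

**Corollary 13.** *Let $\epsilon(\alpha)>0$ tend to $0$ as $\alpha\downarrow0$. There are a two-period market with one bounded asset, satisfying (1.1), and a claim with finitely many values such that*

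$$p_\alpha(B)-E_{Q_0}[B]-\frac\alpha2V(Q_0)\ge\alpha\,\epsilon(\alpha)\qquad\text{for all small }\alpha>0.$$

**Proof.** Choose an increasing, absolutely continuous $r$ on $[0,1]$ with $r(0)=0$ and $r(\alpha/2)\ge8\epsilon(\alpha)$ for small $\alpha$. One can take $r$ affine on each interval $[2^{-j-1},2^{-j}]$. Apply Theorem 3(iii) with $f(0)=f'(0)=0$ and $f''=1+r$. Then $E_{Q_0}[B]=0$, $V(Q_0)=1$ and

$$f(\alpha)-\frac{\alpha^2}2=\int_0^\alpha(\alpha-u)r(u)\,du\ge\frac{\alpha^2}8\,r(\alpha/2).$$

**q.e.d.**

### 5.2. Detecting a second asset from prices

Let $h:[0,1]\to[\frac1{16},\frac3{16}]$ be continuous, and define $f$ by $f(0)=0$, $f'(0)=\frac12$ and $f''=h$. Then $f'(1-f')\ge\frac{55}{256}>\frac3{16}$. By Theorem 3(i), $f$ is the curve of a digital claim in a market with two assets. In particular, such a curve may have a third derivative nowhere in $[0,1]$. With one asset, the third derivative exists almost everywhere.

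The difference is already visible in finitely many prices. For $n\ge3$, write $f_j:=f(j/n)$ and

$$T_n(f):=n^2\sum_{j=0}^{n-3}\big|f_{j+3}-3f_{j+2}+3f_{j+1}-f_j\big|.$$

**Corollary 14.** *Under (1.1), if $d=1$ and $0\le B\le1$, then $T_n(f)\le C$ for all $n$. For each $n\ge3$, there is a digital claim in a market with $d=2$ such that $T_n(f)=(n-2)/(2\pi^2)$.*

**Proof.** The $j$-th third difference equals

$$\int_0^{1/n}\!\!\int_0^{1/n}\Big(f''\big(\tfrac{j+1}n+u+v\big)-f''\big(\tfrac jn+u+v\big)\Big)\,du\,dv.$$

So $T_n(f)$ is at most the variation of $f''$ on $[0,1]$, and (1.4) applies. For the second assertion, take $h(\alpha)=\frac18+\frac1{16}\cos(\pi n\alpha)$ above. Each third difference then has absolute value $1/(2\pi^2n^2)$. **q.e.d.**

### 5.3. What remains open

Theorems 1 and 2 hold on the whole line, but Theorem 3 prescribes $f$ only on a compact interval. We have not characterized entire curves, and so say nothing new about the limit $\alpha\to\infty$. In Theorem 3(iii), the bound on $B$ depends on $f$, and we do not know the exact class of one-asset curves under the constraint $0\le B\le1$. Finally, our constructions use jumps and do not address the inverse problem for continuous $X$.
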